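# Exact Edge Bounds for Strongly Structurally Controllable Networks under an Unplanned Topological Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi, Haeri, and Mesbahi showed that every strongly structurally controllable directed network with $n$ nodes, $m$ control nodes, and arbitrary self-loop weights can be completed to a perfect graph with more than $n^2/2$ edges, by adding edges from a set chosen in advance. We determine how much of this density survives if the network must also tolerate one perturbation at an unknown location. For all $n>m\ge2$ and $0\le b\le n-m$, we find the exact maximum number of edges of such a network in which at most $b$ single-edge deletions destroy controllability. For $b=0$ and fixed $m$, the maximum is $\frac12(1-1/\lfloor m/2\rfloor)n^2+O(n)$. Thus, it is linear for two or three control nodes, and its leading coefficient improves only at even values of $m$. Tolerating one edge addition leads to the same coefficient. Finally, we prove that two or more perturbations cost an additional logarithmic factor when $n\ge33m$. For two or three perturbations, this bound has the correct order when $m$ lies between about $4\log_2 n$ and $\sqrt{n-m}$.

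## I. Introduction

Structural controllability draws conclusions about a linear system from the positions of its nonzero parameters [1]. Its strong form, introduced in [2], requires controllability for every choice of those parameters. For a network whose self-loop weights are unrestricted, strong structural controllability (ss-controllability) holds exactly when the control nodes form a zero forcing set [3]. This property can be lost both by deleting an edge and by adding one.

Mousavi, Haeri, and Mesbahi [4], [5] asked how many edges a strongly structurally controllable (SSC) network can absorb. They proved that every SSC network is contained in a *perfect graph*, and that all graphs between the two are SSC. All perfect graphs with $n$ nodes and $m$ control nodes have

$$|E_{\rm perf}|=\tfrac12n(n+1)+\tfrac12m(2n-m-1)$$

edges. Abbas et al. [6] extended this count to networks in which only a part of the nodes is forced. These results concern *planned* perturbations, which lie in a set specified beforehand. It is natural to ask whether such dense networks can also be protected against an unplanned one.

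Failures at unknown locations have been studied through leaky forcing, introduced by Dillman and Kenter [7] and developed in [8], [9]. Abbas [10] related leaky forcing to ss-controllability under edge removals, and further graph families are treated in [11]. These works consider undirected graphs and concentrate on selecting control nodes for a given graph. An undirected graph with a zero forcing set of size $m$ has only $O(mn)$ edges, so the quadratic densities of [5] do not occur there. To our knowledge, no improvement of the bound $|E_{\rm perf}|$ was known for directed networks that tolerate an arbitrary perturbation.

In this paper, we show that for fixed $m$ such tolerance costs a constant fraction of the edges, and we compute the loss exactly. We use the model of [5], with $m\ge2$ fixed control nodes and $N=n-m\geq 1$ other nodes. Call an edge *fatal* if its deletion destroys ss-controllability. Our main result is that, for $0\le b\le N$, the maximum number of edges of an SSC network with at most $b$ fatal edges is

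$$|E_{\rm perf}|-\Delta_m(N-b).$$

Here, $\Delta_m$ is an explicit function with $\Delta_m(r)=r^2/(2\lfloor m/2\rfloor)+O(mr)$. The bound of [5] is the endpoint $b=N$. At the other endpoint $b=0$, the network tolerates every single deletion or addition, and for fixed $m$ its maximum density is that of a Turán graph with $\lfloor m/2\rfloor$ parts. No number of control nodes reduces the loss below order $N^{3/2}$.

In §III, we replace the time function of [5], which describes one forcing process, with a partial order that describes all of them. In §IV, this order yields the upper bound. We also show that, for fixed $m$, exceeding the Turán density by a constant makes a constant fraction of all single-edge additions fatal. In §V, we combine three types of blocks to attain the bound for every $N$, $m$, and $b$. §VI treats $k\ge2$ perturbations. There the loss is $\Omega(kN^2\log(N/m)/m)$ whenever $N\ge32m$, and this order is attained for $k\in\{2,3\}$ when $4\lfloor\log_2(N+1)\rfloor+6\le m\le\sqrt N$. Closing remarks are given in §VII.

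## II. Notation and Preliminaries

*Notation:* For integers $i\le j$, let $[i,j]=\{i,\dots,j\}$. We write $z^+=\max\{z,0\}$, and logarithms are to base $2$. A graph $G=(V,E)$ is directed, with $|V|=n$ and $E\subseteq V\times V$. If $(u,v)\in E$, then $v$ is an out-neighbor of $u$, and $u$ is an in-neighbor of $v$. A pair outside $E$ is a *non-edge*. The class $\mathcal Q(G)$ consists of the real $n\times n$ matrices $A$ such that, for $u\ne v$, we have $A_{vu}\ne0$ if and only if $(u,v)\in E$. The diagonal of $A$ is unrestricted.

### A. Problem setup

A network consists of a graph $G$ and a set $V_C\subset V$ of $m$ control nodes. Its dynamics are

$$\dot x(t)=Ax(t)+Bu(t),$$

where $B$ is formed by the columns of the identity matrix indexed by $V_C$. The network is SSC if $(A,B)$ is controllable for all $A\in\mathcal Q(G)$. The nodes of $F=V\setminus V_C$ are called *followers*. Throughout,

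$$N=|F|\ge1,\qquad m\ge2,\qquad q=\lfloor m/2\rfloor .$$

Color $V_C$ black and $F$ white. A black node with exactly one white out-neighbor may *force* that neighbor, which then turns black. The set $V_C$ is a zero forcing set (ZFS) if a sequence of forces turns all nodes black.

**Theorem 1 ([3]).** A network is SSC if and only if $V_C$ is a ZFS of $G$.

Self-loops and edges entering $V_C$ do not affect forcing. There are $mn+N$ possible edges of these two kinds. We call all other edges *essential*, and denote their number in $G$ by $e(G)$. Since $|E_{\rm perf}|=mn+N+\binom N2+mN$, we measure the loss relative to a perfect graph by the *deficiency*

$$\operatorname{def}(G)=\binom N2+mN-e(G).$$

Thus, $|E|\le|E_{\rm perf}|-\operatorname{def}(G)$, with equality when all inessential edges are present.

**Definition 1.** In an SSC network, an edge (resp., non-edge) is *fatal* if deleting (resp., adding) it gives a network that is not SSC. A network is *$k$-robust* if it is SSC after any set of at most $k$ edge additions and deletions, with $V_C$ unchanged.

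For a nonempty set $W\subseteq F$, an *isolator* of $W$ is a node outside $W$ with exactly one out-neighbor in $W$. The next lemma is a directed form of the fort criteria in [7], [12].

**Lemma 1.** A network is $k$-robust if and only if every nonempty $W\subseteq F$ has at least $k+1$ isolators. The same condition characterizes the networks that are SSC after any set of at most $k$ deletions.

*Proof:* First let $k=0$. If forcing stops early, the white set has no isolator. Conversely, the first node of any $W$ to turn black is forced by an isolator of $W$.

For general $k$, adding or deleting $(u,v)$ can change the isolator status of $u$ only. Hence, $k+1$ isolators suffice. If $W$ has at most $k$ isolators, deleting their edges into $W$ leaves it with none. ∎

In particular, an SSC network is $1$-robust exactly when it has no fatal edge.

## III. Zero Forcing Sets and the Precedence Order

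Throughout this section, the network is SSC and forces are performed one at a time. A *stage* is a black set obtainable from $V_C$ by a possibly empty list of forces. A node of a stage $D$ is *active* if it has an out-neighbor outside $D$. Let $\partial D$ be the set of active nodes, and let $a(D)=|\partial D|$.

We begin with two familiar facts. The first uses the replay argument of [8, Lemma 2.2], and the second underlies the relation between zero forcing and path-width [13].

**Lemma 2.** Let $D$ and $D'$ be stages.

1. The set $D\cup D'$ is a stage, and it can be obtained from $D$ by forces.
2. Suppose that exactly $c\ge1$ nodes can force $w$ at $D$. Then
$$a(D\cup\{w\})=a(D)-c+\epsilon,\tag{1}$$
where $\epsilon=1$ if $w$ is active in $D\cup\{w\}$, and $\epsilon=0$ otherwise. Consequently, $D\subseteq D'$ implies $a(D')\le a(D)\le m$.

*Proof:* Starting from $D$, replay a list that produces $D'$, skipping each force whose target is already black. All remaining forces are valid, which proves the first statement. When $w$ turns black, the nodes that become inactive are exactly the $c$ nodes that could force it, and only $w$ can become active. This gives (1), and monotonicity follows from the first statement. ∎

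For $X\subseteq F$, let $D_X$ be the union of all stages disjoint from $X$. By Lemma 2, it is the largest such stage. Put $W_X=V\setminus D_X$, and write $D_v$ and $W_v$ when $X=\{v\}$. Maximality implies the following property:

$$\text{for every isolator of }W_X,\text{ its out-neighbor in }W_X\text{ belongs to }X.\tag{2}$$

**Definition 2.** The *forcers* of a follower $v$ are the isolators of $W_v$. The node $v$ is *fragile* if it has one forcer, and *protected* if it has at least two. Its *level* is $\alpha(v)=a(D_v)$. For distinct followers $x$ and $y$, we write $x\prec y$ if $y\in W_x$.

By Lemma 1, each follower has a forcer. By (2), every forcer of $v$ can force $v$ at $D_v$. Conversely, a node that can force $v$ at some stage is a forcer of $v$, since that stage is contained in $D_v$. Forcers are active in $D_v$, so the level of a protected node lies in $[2,m]$. For undirected graphs, having two forcers at every node is the criterion for $1$-leaky forcing in [8, Theorem 2.3].

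The relation $x\prec y$ means that every stage containing $y$ also contains $x$. It is therefore a strict partial order, which we call the *precedence order*. Since $D_x\cup\{x\}$ is a stage,

$$x\prec y\quad\Longrightarrow\quad D_x\cup\{x\}\subseteq D_y.\tag{3}$$

For example, define a *two-way path* as follows. The followers $v_1,\dots,v_N$ are joined consecutively in both directions, and two control nodes $v_0$ and $v_{N+1}$ are attached by the edges $(v_0,v_1)$ and $(v_{N+1},v_N)$. Here $W_v=\{v\}$ for every follower. All followers are protected and have level $2$, and no two are comparable.

Let $\operatorname{cmp}(G)$ and $\operatorname{inc}(G)$ be the numbers of comparable and incomparable unordered pairs of followers.

**Lemma 3.** If $v$ is fragile with forcer $u$, then $(u,v)$ is a fatal edge, and $(u,w)$ is a fatal non-edge for every $w\succ v$. Moreover,

$$e(G)\le\operatorname{cmp}(G)+\sum_{v\in F}\alpha(v),\tag{4}$$

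or equivalently,

$$\operatorname{def}(G)\ge\operatorname{inc}(G)+\sum_{v\in F}\big(m-\alpha(v)\big).\tag{5}$$

*Proof:* Either perturbation leaves $W_v$ without an isolator. For (4), an in-neighbor of $v$ other than $v$ itself lies either in $W_v\setminus\{v\}=\{w:w\succ v\}$ or in $\partial D_v$. Summing over $v$ gives the bound. ∎

Thus, a dense network needs many comparable pairs. The next lemma is the main tool of the paper. It shows that the level drops from a protected node to any node that it precedes, and that a drop of only one is rare.

**Lemma 4.** Let $y$ be a follower.

1. Every protected node $x\prec y$ satisfies $\alpha(x)\ge\alpha(y)+1$.
2. At most $\alpha(y)$ protected nodes $x\prec y$ satisfy $\alpha(x)=\alpha(y)+1$.

*Proof:* At least two nodes can force $x$ at $D_x$. Hence, (3) and Lemma 2 give

$$\alpha(y)\le a(D_x\cup\{x\})\le\alpha(x)-1,\tag{6}$$

which is the first statement.

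For $w\in D_y\setminus V_C$, let $S_w$ be the largest stage contained in $D_y\setminus\{w\}$. Let $\Gamma(w)$ be the set of nodes that can force $w$ at $S_w$. A node that forces $w$ in a list leading to $D_y$ belongs to $\Gamma(w)$. In particular, $\Gamma(w)\neq\emptyset$. Note that $\Gamma$ depends on $y$, but not on $x$.

Now let $x\prec y$ be protected with $\alpha(x)=\alpha(y)+1$, and put $D=D_x\cup\{x\}$. Equality holds throughout (6). Thus, $x$ is active in $D$, and $a(\cdot)$ is constant on all stages between $D$ and $D_y$. By (1), we obtain:

> $(*)$ If a node $w\in D_y$ can be forced at a stage $S$ with $D\subseteq S\subseteq D_y$, then exactly one node can force it there, and $w$ is active in $S\cup\{w\}$.

For $w\in D_y\setminus D$, we have $D\subseteq S_w$, so $(*)$ gives $|\Gamma(w)|=1$. On the other hand, $S_x=D_x$, so $|\Gamma(x)|\ge2$.

Choose a list of forces leading from $D$ to $D_y$. Follow its chain $x=w_0\to w_1\to\dots\to w_\ell$ until reaching a node that performs no force in the list, allowing $\ell=0$. We claim that $w_\ell\in\partial D_y$. Indeed, $w_\ell$ was active when it turned black. If it later became inactive, then at that step it could force its last white out-neighbor. By $(*)$, it was the only node able to do so, and hence it performed that force. This is a contradiction.

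Finally, $x$ can be recovered from $w_\ell$. Start at $w=w_\ell$, and replace $w$ with the element of $\Gamma(w)$ as long as $|\Gamma(w)|=1$. This retraces the chain and stops at $x$. Therefore, distinct nodes $x$ give distinct elements of $\partial D_y$, a set of size $\alpha(y)$. ∎

## IV. Robustness of SS-Controllability to One Perturbation

### A. Edge deletions

We first define the function that measures the loss of edges.

**Definition 3.** For each $j\in[2,m]$, the *short list* $j$ consists of the $j-1$ integers

$$m-j,\ m-j+1,\ \dots,\ m-2.$$

For each even $j\in[2,m]$, the *long list* $j$ is the infinite sequence

$$m+j-3,\ m+j-2,\ \dots .$$

Let $c_1\le c_2\le\cdots$ be the entries of all these lists, counted with multiplicity. Define $\Delta_m(r)=c_1+\dots+c_r$, with $\Delta_m(0)=0$.

For example, the sequence $(c_i)$ is $0,1,2,3,\dots$ for $m=2$, and $0,1,1,2,3,\dots$ for $m=3$. For $m=4$, it is $0,1,1,2,2,2,3,4,5,5,6,6,\dots$.

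A value $z\le m-2$ occurs $z+1$ times, and a larger value occurs at most $q$ times. Counting the entries not exceeding $c_i$ gives $i\le q(c_i+2)$ and $i\le(c_i+2)^2/2$. Each of the $q$ long lists starts at or below $2m-3$, so $c_i\le2m-3+(i-1)/q$. By summation,

$$\frac{r^2}{2q}-2r\le\Delta_m(r)\le\frac{r^2}{2q}+2mr,\qquad \Delta_m(r)\ge\frac{2\sqrt2}{3}r^{3/2}-2r.\tag{7}$$

The last estimate is sharp up to $O(r)$ when $r\le\binom m2$, because then $c_i<\sqrt{2i}$ for all $i\le r$.

**Theorem 2.** Let $b\in[0,N]$. Every SSC network with at most $b$ fatal edges satisfies $\operatorname{def}(G)\ge\Delta_m(N-b)$.

*Proof:* By Lemma 3, the number $r$ of protected nodes is at least $N-b$. Since $\Delta_m$ is nondecreasing, it suffices to prove $\operatorname{def}(G)\ge\Delta_m(r)$.

For $j\in[2,m]$, let $n_j$ be the number of protected nodes of level $j$, and put $p_j=(n_j-j+1)^+$. Set $n_1=p_1=p_{m+1}=0$. By Lemma 4, protected nodes of the same level are incomparable. Moreover, a protected node of level $j-1$ is incomparable with at least $p_j$ protected nodes of level $j$. Hence, (5) gives

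$$\operatorname{def}(G)\ge\Psi:=\sum_{j=2}^m\Big[(m-j)n_j+\binom{n_j}2+n_{j-1}p_j\Big].$$

To bound $\Psi$, we may assume that $(n_2,\dots,n_m)$ minimizes it among nonnegative integer vectors with sum $r$.

Suppose that $p_j>0$ and $n_{j-1}<j-2$ for some $j\ge3$. Move one unit from $n_j$ to $n_{j-1}$. Then $p_{j-1}$ remains zero, and $\Psi$ changes by

$$1-(n_j-1)+n_{j-1}+(p_j-1-n_{j-1})-p_{j+1}=2-j-p_{j+1}<0,$$

a contradiction. Therefore, $p_j>0$ implies $n_{j-1}=j-2+p_{j-1}$. This identity also holds for $j=2$.

Put $s_j=n_j-p_j$. Then $s_j\le j-1$, with equality when $p_j>0$. Substitution gives

$$\Psi=\sum_{j=2}^m\Big[(m-j)s_j+\binom{s_j}2\Big]+\sum_{j=2}^m\Big[(m+j-3)p_j+\binom{p_j}2+p_{j-1}p_j\Big].$$

The $j$th term of the first sum is the total of the first $s_j$ entries of short list $j$. For even $j$, let $P_j=p_j+p_{j+1}$. Since $\binom{P_j}2=\binom{p_j}2+\binom{p_{j+1}}2+p_jp_{j+1}$, the second sum is at least

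$$\sum_{j\text{ even}}\Big[(m+j-3)P_j+\binom{P_j}2\Big].$$

Here, the $j$th term is the total of the first $P_j$ entries of long list $j$. Thus, $\Psi$ is at least a sum of $r$ list entries, each used once. It follows that $\Psi\ge\Delta_m(r)$. ∎

Since $\Delta_m(2)=1$, every perfect graph has at least $N-1$ fatal edges.

### B. Edge additions

A network that tolerates every single addition may still have fatal edges, so Theorem 2 does not directly bound its density. Nevertheless, the same leading term appears.

**Theorem 3.** An SSC network with $f$ fatal non-edges satisfies

$$e(G)\le\Big(1-\frac1q\Big)\frac{N^2}2+f+mN\big(3+\sqrt{2f}\big).$$

*Proof:* For a fragile node $v$, let $\pi(v)$ be its forcer. The force $\pi(v)\to v$ occurs in every list that turns all nodes black. In such a list each node forces at most once, so $\pi$ is injective. By Lemma 3, there are at most $f$ pairs $x\prec y$ with $x$ fragile.

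The edges $(\pi(v),v)$ lie on the forcing chains of any complete list. They therefore partition $V$ into directed paths, some of which may be single nodes. The first node of each path is a control node or a protected node, and its other nodes are fragile. Denote by $\rho(y)$ the first node of the path containing $y$. The followers on a path are totally ordered by $\prec$. Hence, a path with $\ell$ fragile nodes satisfies $\binom\ell2\le f$, and so $\ell\le1+\sqrt{2f}$.

Assign a follower $y$ to class $\lfloor\alpha(\rho(y))/2\rfloor$ if $\rho(y)$ is protected, and to class $1$ if $\rho(y)\in V_C$. There are at most $q$ classes, so at most $(1-1/q)N^2/2$ pairs lie in different classes. It remains to count the pairs $x\prec y$ in the same class with $x$ protected.

First suppose that $\rho(y)\in W_x$. Then either $x=\rho(y)$ or $x\prec\rho(y)$. In the second case, Lemma 4 and the equality of classes give $\alpha(x)=\alpha(\rho(y))+1\le m$. By the second part of that lemma, each $y$ admits at most $1+(m-1)=m$ such nodes $x$.

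Now suppose that $\rho(y)\in D_x$. Since $y\in W_x$, the node $y$ is fragile and its path contains a node of $\partial D_x$. At most $m$ paths do so. Hence, each $x$ admits at most $m(1+\sqrt{2f})$ such nodes $y$.

Altogether, $\operatorname{cmp}(G)\le f+(1-1/q)N^2/2+mN(2+\sqrt{2f})$. The result follows from (4). ∎

**Corollary 1.** Let $0<\varepsilon\le1$ and $N\ge12m/\varepsilon$. An SSC network with $e(G)\ge(1-1/q+\varepsilon)N^2/2$ has at least $\varepsilon^2N^2/(128m^2)$ fatal non-edges.

*Proof:* Theorem 3 gives $f+mN\sqrt{2f}\ge\varepsilon N^2/4$. If $f$ were below the stated value, both terms on the left would be less than $\varepsilon N^2/8$. ∎

For fixed $m$ and $\varepsilon$, even one uniformly random addition therefore destroys the ss-controllability of such a network with probability bounded away from zero.

## V. Network Combinations Attaining the Bound

The leading term is attained by a simple combination. Take $q$ two-way paths of nearly equal sizes, each with its own two control nodes, and add all edges from the followers of later paths to those of earlier paths. To attain Theorem 2 exactly, we use a finer construction.

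*Procedure 1:* Start with $V_C$ as the set of *ports*, and attach blocks successively. A block attached to the current ports $I=\{u_1,\dots,u_j\}$ has a set $R$ of new followers and a new port set $O\subseteq I\cup R$. It also has *backbone* edges, all directed from $(I\cup R)\setminus O$ into $R$. There are three types.

- **Type 0.** Here $R=\{v\}$, the backbone edge is $(u_1,v)$, and $O=\{v,u_2,\dots,u_j\}$.

- **Type 1**, with a parameter $s\in[1,j-1]$. Here $R=\{x_1,\dots,x_s\}$ and $O=R\cup\{u_{s+2},\dots,u_j\}$. The backbone edges are $(u_i,x_i)$ and $(u_{i+1},x_i)$ for $i\in[1,s]$.

- **Type 2**, with $j\ge2$ and a parameter $p\ge1$. Here $R=X\cup Y\cup P$, where
$$X=\{x_1,\dots,x_{j-1}\},\quad Y=\{y_1,\dots,y_{j-2}\},\quad P=\{w_1,\dots,w_p\},$$
and $O=Y$. Write $w_0=u_1$ and $w_{p+1}=x_1$. Each new node has the two backbone in-neighbors listed below.

| Node | Backbone in-neighbors |
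|---|---|
| $w_i$, $1\le i\le p$ | $w_{i-1},\ w_{i+1}$ |
| $x_1$ | $w_p,\ u_2$ |
| $x_i$, $2\le i\le j-1$ | $u_i,\ u_{i+1}$ |
| $y_i$, $1\le i\le j-2$ | $x_i,\ x_{i+1}$ |

A block of type $i$ reduces the number of ports by $i$.

For each block, declare $(u,v)$ to be *optional* if $v\in R$, $u\ne v$, and $u$ belongs to $O$ or is a follower of a later block. In a block of type 2, all edges between distinct nodes of $X$ are optional as well. Let $G_0$ contain only the backbone edges. Let $G_1$ contain the backbone, optional, and inessential edges.

**Lemma 5.** Let $G_0\subseteq G\subseteq G_1$, let $W\subseteq F$ be nonempty, and let $R$ be the first block that meets $W$. If this block has type 0, then its port $u_1$ is an isolator of $W$. Otherwise, $W$ has at least two isolators.

*Proof:* The set $W$ avoids $I$ and all earlier blocks. Moreover, the nodes of $(I\cup R)\setminus O$ have no out-neighbors in later blocks. Thus, any isolator of $W\cap R$ in $(I\cup R)\setminus O$ is an isolator of $W$. We look only for such isolators, and may therefore assume $W\subseteq R$.

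Type 0 is immediate. For type 1, let $i$ and $i'$ be the least and greatest indices in $W$. Then $u_i$ and $u_{i'+1}$ are isolators.

For type 2, first suppose that $W$ meets $X$, with least index $i$ and greatest index $i'$ there. The node $u_{i'+1}$ is an isolator. If $i\ge2$, so is $u_i$. If $i=1$, take the least $h\in[1,p+1]$ with $w_h\in W$. Then $w_{h-1}$ is a second isolator.

Now suppose that $W\cap X=\emptyset$, so that the optional edges within $X$ are irrelevant. Let $h,h'$ be the least and greatest indices in $W\cap P$, and let $i,i'$ be those in $W\cap Y$, whenever these sets are nonempty.

- If $W\subseteq P$, then $w_{h-1}$ and $w_{h'+1}$ are isolators.
- If $W\subseteq Y$, then $x_i$ and $x_{i'+1}$ are isolators.
- If $W$ meets both sets, then $w_{h-1}$ and $x_{i'+1}$ are isolators. ∎

We can now prove the main result.

**Theorem 4.** Let $m\ge2$, $N=n-m\ge1$, and $b\in[0,N]$. The maximum number of edges of an SSC network with $n$ nodes, $m$ control nodes, and at most $b$ fatal edges is

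$$\tfrac12n(n+1)+\tfrac12m(2n-m-1)-\Delta_m(N-b).$$

In particular, the maximum for $1$-robust networks is $|E_{\rm perf}|-\Delta_m(N)$.

*Proof:* Theorem 2 gives the upper bound. For the construction, define the *cost* of a block as

$$\binom{|R|}2+m|R|-\#\{\text{essential edges of }G_1\text{ from }I\cup R\text{ into }R\}.$$

The remaining essential edges into $R$ are all the edges from followers of later blocks. Hence, $\operatorname{def}(G_1)$ is the sum of the costs.

A block of type 0 attached to $m$ ports has cost zero. In a block of type 1, each new node receives $j$ essential edges from $I\cup R$. Its cost is $\binom s2+(m-j)s$, the total of the first $s$ entries of short list $j$.

In a block of type 2, the nodes of $X$, $Y$, and $P$ receive $2j-2$, $j-1$, and $j$ such edges each, respectively. Its cost is therefore

$$\Big[\tbinom{j-1}2+(m-j)(j-1)\Big]+\Big[\tbinom{j-2}2+(m-j+1)(j-2)\Big]+\Big[\tbinom p2+(m+j-3)p\Big].$$

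For even $j$, this is the total of the short lists $j$ and $j-1$ and the first $p$ entries of long list $j$. Here, short list $1$ is understood to be empty.

Select the $N-b$ smallest list entries, breaking ties arbitrarily. They form initial segments of the lists, say of length $s_j$ in short list $j$ and of length $p_j$ in long list $j$. For $j<m$, $s_j>0$ implies $s_{j+1}>0$. Also, every short-list entry is smaller than every long-list entry. Thus, if some $p_j$ is positive, then all short lists are selected in full.

First attach $b$ blocks of type 0. Then repeat the following step until all selected entries have been used. If the current number $j$ of ports is even and $p_j>0$, attach a block of type 2 with $p=p_j$. Otherwise, attach a block of type 1 with $s=s_j$. No even value of $j$ is skipped, and each selected entry accounts for exactly one follower. The resulting graph $G_1$ has $N$ followers and deficiency $\Delta_m(N-b)$.

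By Lemmas 1 and 5, this network is SSC, and only the $b$ backbone edges of the type 0 blocks can be fatal. ∎

For example, the maximum number of essential edges of a $1$-robust network is $2N$ for $m=2$, and $4N-2$ for $m=3$ and $N\ge2$. For both $m=4$ and $m=5$, it is $N^2/4+O(N)$. A perfect graph has more than $N^2/2$ essential edges in each case. By (7), the construction also shows that Theorem 3 with $f=0$ is sharp up to $O(mN)$.

The extremal networks tolerate planned perturbations as well. By analogy with [5], call a set $E^*$ of non-edges of $G$ a *robust additive edge-set* if adding any subset of $E^*$ to $G$ gives a $1$-robust network.

**Corollary 2.** Over all networks with $N$ followers and $m$ control nodes, the maximum size of a robust additive edge-set is $|E_{\rm perf}|-\Delta_m(N)-2N$.

*Proof:* Applied to singletons, Lemma 1 shows that a $1$-robust graph $G$ has at least $2N$ edges. Applying Theorem 4 to $G$ with all of $E^*$ added gives the upper bound. For $b=0$, the graph $G_0$ in the proof of Theorem 4 has exactly $2N$ edges. By Lemma 5, $E(G_1)\setminus E(G_0)$ is a robust additive edge-set of $G_0$. ∎

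**Remark 1.** By [5], all edge-maximal SSC networks with given $n$ and $m$ have the same number of edges. This fails for $1$-robust networks. Take a two-way path, let the other $m-2$ control nodes point to all followers, and include all inessential edges. This network is $1$-robust and has $e(G)=mN$. Up to symmetry, each non-edge is $(v_i,v_j)$ with $j\ge i+2$. After it is added, $v_{j+1}$ is the only isolator of $\{v_{i+1},\dots,v_j\}$. Hence, no edge can be added without losing $1$-robustness, although the maximum is quadratic in $N$ for fixed $m\ge4$.

**Remark 2.** Both the planned perturbations and the unplanned one may vary with time. More generally, suppose that $A(t)$ is piecewise continuous and that, for almost every $t$, we have $A(t)\in\mathcal Q(G_t)$ for some graph $G_t$ having $V_C$ as a ZFS. Then the system is controllable on every interval of positive length.

Otherwise, by the standard adjoint criterion [14], there is a nowhere zero solution of $\dot\eta=-A(t)^T\eta$ with $B^T\eta\equiv0$ on the interval. Each coordinate of $\eta$ has only countably many isolated zeros. Thus, for almost every $t$, $\eta_u(t)=0$ implies $\dot\eta_u(t)=0$ for all $u$. However, the support of $\eta(t)$ has an isolator $u$ in $G_t$, with out-neighbor $v$ in that support. Then $\eta_u(t)=0$ and $\dot\eta_u(t)=-A_{vu}(t)\eta_v(t)\ne0$, a contradiction.

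## VI. Robustness to Several Perturbations

For one perturbation, an arbitrarily large set of mutually incomparable followers can be served by two control nodes. We now show that, for $k\ge2$, the number of active nodes consumed by a set of followers grows with its size.

Put $\kappa=\lfloor k/2\rfloor$. We use the Hamming bound [15]: a binary linear code of length $s+\delta$, dimension $s$, and minimum distance at least $k+1$ satisfies $2^\delta\ge\sum_{i=0}^{\kappa}\binom{s+\delta}i$. In particular, $\delta\ge\kappa\log(s/\kappa)$.

**Lemma 6.** Consider a $k$-robust network with $k\ge2$. Let $X,X'\subseteq F$, where $X\ne\emptyset$ and $x\prec x'$ for all $x\in X$ and $x'\in X'$. The set $X'$ may be empty. Then

$$a(D_X)-a(D_{X'})\ge\kappa\log(|X|/\kappa).$$

*Proof:* Put $D=D_X$ and $D'=D_{X'}$. A stage that misses a node of $X$ avoids $X'$, so $D\subseteq D'$. For $x\in X$, the stage $D_x\cup\{x\}$ also avoids $X'$. Hence, $X\subseteq R:=D'\setminus D$.

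Let $\delta=a(D)-a(D')$ and $U=(\partial D\cup R)\setminus\partial D'$. Since $\partial D'\subseteq\partial D\cup R$, we have $|U|=|R|+\delta$. Define a $U\times R$ matrix $M$ over $\mathbb F_2$ by setting $M_{uv}=1$ exactly when $u\ne v$ and $(u,v)\in E$. The nodes that force in a list from $D$ to $D'$ belong to $U$, and their rows form a triangular matrix with unit diagonal. Thus, $M$ has rank $|R|$.

Let $\xi\in\mathbb F_2^R$ have a support $S$ that meets $X$. Then $D\subseteq D_S\subseteq D'$. By Lemma 1, the set $W_S$ has at least $k+1$ isolators. By (2), each of them has exactly one out-neighbor in $S$ and none outside $D'$. Each therefore belongs to $U$ and gives a nonzero coordinate of $M\xi$. Hence, $M\xi$ has weight at least $k+1$.

Put $s=|X|$. Let $C$ be the column space of $M$, and let $C_0=\{M\xi:\xi|_X=0\}$. The space $C_0$ has codimension $s+\delta$ in $\mathbb F_2^U$. We can thus choose $J\subseteq U$ with $|J|=s+\delta$ and $\mathbb F_2^U=\mathbb F_2^J\oplus C_0$. The code $C\cap\mathbb F_2^J$ has dimension $s$. Its nonzero words lie outside $C_0$, so they have weight at least $k+1$. The Hamming bound completes the proof. ∎

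**Theorem 5.** Let $\mu=4\lfloor\log(N+1)\rfloor+6$.

1. If $k\ge2$ and $N\ge32m$, then every $k$-robust network satisfies
$$\operatorname{def}(G)\ge\frac{\lfloor k/2\rfloor}{256}\cdot\frac{N^2}{m}\log\frac Nm .$$
2. If $\mu\le m\le N$, then some $3$-robust network satisfies $\operatorname{def}(G)\le\mu N^2/m+mN$.

Consequently, for $\mu\le m\le\sqrt N$, the least deficiency of a $k$-robust network is $\Theta(N^2/m)$ for $k=1$, and $\Theta(N^2\log N/m)$ for $k\in\{2,3\}$.

*Proof:* For the first statement, put $d=\operatorname{def}(G)$, $L=N/m$, and $s=\lfloor\kappa L\log L/16\rfloor$. Since $F$ has $k+1$ isolators, we have $m>\kappa$. Lemma 6 with $X=F$ and $X'=\emptyset$ gives $m\ge\kappa\log(N/\kappa)\ge\kappa\log L$. Hence, $s\le N/16$. As $L\ge32$, we also have $s/\kappa>\sqrt L$ and $s\ge\kappa L\log L/32$.

Suppose that $s>8d/N$. We extract large, mutually comparable sets from the precedence order, in the spirit of [16]. By (5), $\operatorname{inc}(G)\le d$. Thus, at least $N/2$ followers are each incomparable with at most $4d/N$ others. List these followers in an order extending $\prec$, and cut the list into consecutive groups of size $s$, discarding the remainder. Keep the first, third, and subsequent odd-numbered groups. This gives sets $X_1,\dots,X_p$ with $p\ge N/(8s)$.

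Let $x\in X_i$ and $x'\in X_{i+1}$. At least $s>8d/N$ nodes lie between them in the list, so one of these is comparable with both. Hence, $x\prec x'$. Summing Lemma 6 over $i$, with $X_{p+1}=\emptyset$, gives

$$m\ge\frac N{8s}\,\kappa\log\frac s\kappa>\frac{N\kappa\log L}{16s}\ge m,$$

a contradiction. Therefore, $d\ge Ns/8$, which proves the first statement.

For the second statement, we use the ruler coloring, a standard conflict-free coloring of intervals [17]. Let $\nu(i)$ be the exponent of $2$ in $i$. On every finite interval of positive integers, $\nu$ has a unique maximizer.

Take a two-way path with followers $v_1,\dots,v_\ell$, where $\ell\le N$. For each $z\in[0,\lfloor\log(\ell+1)\rfloor]$, add four control nodes. Two point to all followers $v_i$ with $\nu(i)=z$, and two point to all followers $v_{i-1}$ with $\nu(i)=z$. In total, at most $\mu$ control nodes are used.

Let $W$ be a nonempty set of followers, with least index $h$ and greatest index $h'$. The nodes $v_{h-1}$ and $v_{h'+1}$ are isolators. If $W$ has an internal gap of at least two nodes, the ends of that gap are two further isolators. Otherwise, let $i$ maximize $\nu$ on $[h,h'+1]$. One of $v_{i-1}$ and $v_i$ lies in $W$, and the two corresponding control nodes with $z=\nu(i)$ are isolators. Hence, this network is $3$-robust.

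Now divide the $N$ followers as evenly as possible among $g=\lfloor m/\mu\rfloor\ge m/(2\mu)$ such networks, leaving any unused control nodes isolated. Add all edges from followers of later networks to followers of earlier ones. For any nonempty $W$, the first network meeting $W$ supplies four isolators. The combination is therefore $3$-robust, and its deficiency is at most $N^2/(2g)+mN\le\mu N^2/m+mN$.

Finally, $\mu\le m\le\sqrt N$ implies $N/m\ge\sqrt N\ge32$ and $mN\le N^2/m$. The last assertion follows from the two statements, Theorem 4, and (7). ∎

## VII. Conclusion

For directed networks with unrestricted self-loop weights and $m\ge2$ control nodes, we determined the exact trade-off between the number of edges and the number of fatal edges. For fixed $m$ and large $n$, protection against one arbitrary perturbation leaves asymptotically the fraction $1-1/\lfloor m/2\rfloor$ of the edges allowed by the perfect graphs of [5]. The same fraction is optimal when only additions are considered. In the stated range of $m$, two or three perturbations increase the loss by a logarithmic factor. We have not determined the exact linear term for additions alone, and we do not claim that the lower bound of Theorem 5 is sharp for $k\ge4$.
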